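\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{demonstration}{\begin{proof}[Verification]}{\end{proof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|_M}
\newcommand{\ip}[2]{\langle #1,#2\rangle_M}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
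\DeclareMathOperator{\diag}{diag}

\title{Preconditioned proximal point methods and submonotonicity in only one variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Valkonen proved that primal-dual proximal splitting with step lengths $\tau,\sigma$ reduces the error by a fixed factor in about $1/\min\{\gamma\tau,\rho\sigma\}$ iterations, where $\gamma$ and $\rho$ are the primal and dual factors of partial strong submonotonicity. If one factor vanishes, the available general bound is $\kappa^2$, for $\kappa$ the modulus of metric subregularity. For convex-concave problems we prove the bound $O(1+\kappa+1/(\gamma\tau+\rho\sigma))$. It holds for the last iterate of the unmodified method, without restarts or uniqueness of solutions. Together with $\kappa^2$, it gives the worst case up to an absolute constant. For small factors, the minimum in Valkonen's rate is replaced by the arithmetic mean, with an asymptotically sharp constant. In particular, one $\gamma$-strongly convex function and quadratic growth of the dual objective with factor $\mu$ suffice for the accelerated complexity $O((1+\norm{K}/\sqrt{\gamma\mu})\log(1/\eps))$. The proofs rest on an equipartition inequality between the primal and dual parts of the iterates.
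\end{abstract}

\section{Introduction}
\label{sec:intro}

How fast does a primal-dual method converge if only one of its two variables is damped? We ask this for the problem
\begin{equation}
  \label{eq:saddle}
  \min_{x\in X}\max_{y\in Y}~G(x)+\iprod{Kx}{y}-F^*(y),
\end{equation}
where $X$ and $Y$ are Hilbert spaces, $K$ is bounded and linear, and $G$ and $F^*$ are convex, proper, and lower semicontinuous. The method is the primal-dual proximal splitting (PDPS) of Chambolle and Pock \cite{cp} with constant step lengths,
\begin{equation}
  \label{eq:pdps}
  \begin{aligned}
  x^{i+1}&=(I+\tau\partial G)^{-1}(x^i-\tau K^*y^i),\\
  y^{i+1}&=(I+\sigma\partial F^*)^{-1}(y^i+\sigma K(2x^{i+1}-x^i)).
  \end{aligned}
\end{equation}
It is a preconditioned proximal point method \cite{heyuan} for finding a zero of
\begin{equation}
  \label{eq:h}
  H(x,y)=(\partial G(x)+K^*y,\ \partial F^*(y)-Kx).
\end{equation}
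Let us say that a method has \emph{time constant} $\Lambda$ if the squared distance of its $N$th iterate from $H^{-1}(0)$ is $O((1+1/\Lambda)^{-N})$. Thus $\Lambda$ counts the iterations needed to gain a fixed factor in accuracy.

Two general estimates of $\Lambda$ are known. Valkonen \cite{valkonen} introduced \emph{partial strong submonotonicity}, a version of strong monotonicity that is only tested against the solution set. If it holds with a factor $\gamma$ in $x$ and a factor $\rho$ in $y$, his theorem on the PDPS \cite[Section 6.2]{valkonen} gives
\begin{equation}
  \label{eq:known1}
  \Lambda=1/\min\{\gamma\tau,\rho\sigma\}.
\end{equation}
Both factors must be positive. For this reason his applications are restricted to Lasso problems whose solution is zero, and to total variation denoising problems whose solution has no flat region.

The second estimate assumes that $H$ is \emph{metrically subregular}, with modulus $\kappa$ in the metric of the preconditioner. The argument of Leventhal \cite{leventhal} then gives
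\begin{equation}
  \label{eq:known2}
  \Lambda=\kappa^2.
\end{equation}
Estimates of this kind are the basis of the current theory of linear convergence of the PDPS; see \cite{latafat,luyang,fercoq} and the recent \cite{ding,jiang,alcantara}. Subregularity is even necessary for uniform linear convergence \cite[Theorem 4.1]{jiang}. However, the necessity argument only bounds $\Lambda$ from below by a multiple of $\kappa$. As Fercoq \cite[Section 5]{fercoq} points out, \eqref{eq:known2} can be as large as the square of the true value.

We show that submonotonicity in \emph{either one} of the variables removes this square:
\begin{equation}
  \label{eq:new1}
  \Lambda\le 44\Bigl(\kappa+4+\frac{1}{\gamma\tau+\rho\sigma}\Bigr).
\end{equation}
Moreover, one can take
\begin{equation}
  \label{eq:new2}
  \Lambda=\frac{2+o(1)}{\gamma\tau+\rho\sigma}
  \quad\text{as}\quad (\kappa+4)(\gamma\tau+\rho\sigma)\to0,
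\end{equation}
so that the minimum in \eqref{eq:known1} becomes an arithmetic mean. The \textbf{main contributions} are as follows.
\begin{itemize}[label={--},nosep]
  \item Section \ref{sec:equi} proves an equipartition inequality for preconditioned proximal point methods on saddle functions. On every time scale, the dual variable oscillates no more than the primal one, and conversely, up to a boundary term. No regularity is needed for this.
  \item Section \ref{sec:rates} derives the abstract form of \eqref{eq:new1} and \eqref{eq:new2}, Theorem \ref{thm:main}. It also gives a two-sided estimate for each individual problem, and doubles the known exponent under H\"older subregularity.
  \item Section \ref{sec:sharp} shows that the smaller of \eqref{eq:known2} and \eqref{eq:new1} is optimal up to an absolute constant, that the constant $2$ in \eqref{eq:new2} is sharp, and that the result fails for general monotone maps.
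  \item Section \ref{sec:pd} treats the PDPS for all $\tau\sigma\norm{K}^2\le1$. Up to an absolute constant, $\rho$ in \eqref{eq:known1} may be replaced by the growth factor of the \emph{whole dual objective}. This covers the Lasso and anisotropic total variation denoising with arbitrary data.
\end{itemize}
We assume convexity and constant step lengths throughout. The framework of \cite{valkonen} also admits nonmonotone maps, and varying step lengths with the rate $O(1/N^2)$; we do not treat these. We have not optimised the constant $44$.

The square in \eqref{eq:known2} can also be avoided by changing the algorithm. Applegate, Hinder, Lu, and Lubin \cite{applegate} and Fercoq \cite{fercoq} do so by averaging and restarting, under closely related regularity conditions. Fercoq also refines the analysis of the unmodified method through an error bound on a smoothed gap, and treats strongly convex objectives under affine equality constraints separately. Accelerated rates for primal-dual methods without restarts are known when a strongly convex primal term is combined with a smooth $F$, or when $G$ is smooth and either $K^*$ is bounded below or the constraints are affine equalities; see \cite{cp,giselsson,condat,sadiev} and the related \cite{ligrigas}. In those regimes the dual problem is strongly convex, at least on a fixed subspace. We only need quadratic growth. In composite minimisation, the corresponding passage from strong convexity to quadratic growth with non-unique minimisers was made for inertial methods by Aujol, Dossal, Labarri\`ere, and Rondepierre \cite{aujol}.

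Closest to \eqref{eq:new2} is the work of Wang and Chizat \cite{wangchizat}. For smooth games with an invertible coupling matrix having distinct singular values, they expand the spectrum of the Jacobian and find that an average of the two curvatures governs the local rate. Our estimate is a nonsmooth and non-asymptotic counterpart of this observation. That damping in some directions can control all directions is the theme of hypocoercivity \cite{villani}, and we borrow the word equipartition from the theory of wave equations \cite{goldstein}. To our knowledge, Lemma \ref{lem:equi} and the resulting bounds are new.

\section{Notation}
\label{sec:notation}

Let $U:=X\times Y$, with elements $u=(x,y)$. We put $\Pi_Xu:=(x,0)$ and $\Pi_Yu:=(0,y)$. The symbol $\Pi$ stands for either of these projections, and $\Pi':=I-\Pi$ for the other. For a bounded self-adjoint operator $T$ on $U$ and a set $A\subset U$, we use
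\[
  \iprod{u}{v}_T:=\iprod{Tu}{v},\qquad \norm{u}_T^2:=\iprod{u}{u}_T,\qquad
  \dist_T^2(u,A):=\inf_{v\in A}\norm{u-v}_T^2 .
\]

The \emph{saddle subdifferential} $H$ of a function $L:U\to[-\infty,\infty]$ is defined by letting $w=(w_x,w_y)\in H(x,y)$ if $L(x,y)$ is finite and, for all $x'\in X$ and $y'\in Y$,
\[
  L(x',y)\ge L(x,y)+\iprod{w_x}{x'-x},\qquad
  L(x,y')\le L(x,y)-\iprod{w_y}{y'-y}.
\]
For the function in \eqref{eq:saddle}, with $\infty-\infty:=\infty$, this is \eqref{eq:h}. We write $S:=H^{-1}(0)$.

\section{Equipartition and preconditioned proximal point methods}
\label{sec:equi}

Let $H$ be the saddle subdifferential of $L$. Given $u^0\in U$, we study the iteration
\begin{equation}
  \label{eq:pp}
  \tag{PP}
  0\in H(u^{i+1})+M(u^{i+1}-u^i).
\end{equation}
The following assumption is in force in this section and the next.

\begin{assumption}
\label{ass}
The set $S$ is non-empty. The operator $M\ge0$ is bounded and self-adjoint, its diagonal blocks $M_X$ and $M_Y$ are boundedly invertible, and $M+H$ is surjective. Moreover, either
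\begin{enumerate}[label=(\alph*),nosep]
  \item $M$ is block-diagonal, or
  \item $L$ is the function in \eqref{eq:saddle} and $M=\left(\begin{smallmatrix}M_X&-K^*\\-K&M_Y\end{smallmatrix}\right)$.
\end{enumerate}
\end{assumption}

Case (a) contains the basic proximal point method for general saddle functions, and case (b) contains the PDPS. We allow $M$ to be singular.

\subsection{Basic estimates}

Let $w\in H(u)$ and $w'\in H(u')$. Estimating $L(x',y)$ from below using $w_x$ and from above using $w_y'$ gives
\begin{equation}
  \label{eq:mixed}
  \ell(u')-\ell(u)\ge\iprod{w}{\Pi(u'-u)}+\iprod{w'}{\Pi'(u-u')}
\end{equation}
for $\Pi=\Pi_X$ and $\ell:=L$. Exchanging the two points gives \eqref{eq:mixed} for $\Pi=\Pi_Y$ and $\ell:=-L$. The sum of these two inequalities says that $H$ is monotone. Our gain will come from using them separately.

We call $(u,z)\in U\times U$ a \emph{step} if $Mz\in H(u)$, that is, if \eqref{eq:pp} leads from $u+z$ to $u$. In particular, $(u^*,0)$ is a step for each $u^*\in S$.

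\begin{lemma}
\label{lem:basic}
\begin{enumerate}[label=(\roman*)]
  \item\label{b1} If $(v,\zeta)$ is the difference of two steps, then
  \[
    \ip{\zeta}{v}\ge0,\qquad \nm{v}^2+\nm{\zeta}^2\le\nm{v+\zeta}^2,\qquad \nm{\Pi v}\le\nm{v+\zeta}.
  \]
  In case (b), also $0\le\ip{\zeta-\Pi_Xv}{\Pi_Yv}\le\ip{\zeta}{v}$.
  \item\label{b2} For every $u\in U$ and $\lambda\ge1$ there is a step $(v,\zeta)$ with $v+\lambda\zeta=u$. It satisfies $\nm{v+\zeta-u^*}\le\nm{u-u^*}$ for all $u^*\in S$.
  \item\label{b3} Every $u\in U$ has a unique nearest point $Pu\in S$ with respect to $\nm{\cdot}$, and $\ip{u-Pu}{u^*-Pu}\le0$ for all $u^*\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{b1} The first two inequalities follow from monotonicity. In case (a), the third follows from $\nm{\Pi v}\le\nm{v}$. In case (b), write $v=(\xi,\eta)$ and $M\zeta=(g+K^*\eta,f-K\xi)$, where $g$ and $f$ are differences of subgradients of $G$ and $F^*$. Since $\ip{\Pi_Xv}{\Pi_Yv}=-\iprod{K\xi}{\eta}$, we have
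\[
  \ip{v+\zeta-\Pi_Xv}{\Pi_Xv}=\iprod{g}{\xi}\ge0,\qquad
  \ip{\zeta-\Pi_Xv}{\Pi_Yv}=\iprod{f}{\eta}\ge0 .
\]
These two numbers add up to $\ip{\zeta}{v}$, which proves the last claim. The first inequality gives $\nm{\Pi_Xv}\le\nm{v+\zeta}$ and $\nm{v+\zeta-2\Pi_Xv}\le\nm{v+\zeta}$. The second says that $\nm{\Pi_Yv}^2\le\ip{v+\zeta-2\Pi_Xv}{\Pi_Yv}$. Hence $\nm{\Pi_Yv}\le\nm{v+\zeta}$.

For \ref{b2} and \ref{b3} we use the reduction of \cite{bredies}. Let $C:=M^{1/2}$, and let $A$ be the monotone operator on $U$ with graph $\{(Cv,\xi)\mid C\xi\in H(v)\}$. For any $\xi\in U$ there is $v$ with $C\xi\in Mv+H(v)$, and then $\xi\in(I+A)(Cv)$. By Minty's theorem, $A$ is maximal monotone. We can therefore solve $Cu=Cv+\lambda\xi$ with $C\xi\in H(v)$, and $\zeta:=(u-v)/\lambda$ gives the step in \ref{b2}. The inequality there holds because $\ip{\zeta}{v-u^*}\ge0$, so that $t\mapsto\nm{v+t\zeta-u^*}$ is nondecreasing for $t\ge0$. Finally, $A^{-1}(0)=CS$ is closed and convex. Projecting $Cu$ onto it gives \ref{b3}, where uniqueness follows from \ref{b1} with $\zeta=0$.
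\end{proof}

In particular, \eqref{eq:pp} defines a unique sequence. We write
\[
  z^i:=u^{i-1}-u^i,\quad p^i:=Pu^i,\quad e^i:=u^i-p^i,\quad d_i:=\nm{e^i},\quad
  E_\Pi:=\sum_{i\ge1}\nm{\Pi e^i}^2\in[0,\infty].
\]
Then $(u^i,z^i)$ is a step for $i\ge1$. Comparing it with $(u^*,0)$ and with $(u^{i+1},z^{i+1})$ in Lemma \ref{lem:basic}\ref{b1} shows that $\nm{u^i-u^*}$ is nonincreasing for each $u^*\in S$, and that
\begin{gather}
  \label{eq:fejer}
  d_i^2+\nm{z^i}^2\le d_{i-1}^2,\qquad
  \max\{\nm{z^{i+1}},\nm{\Pi z^{i+1}}\}\le\nm{z^i}\qquad(i\ge1),\\
  \label{eq:bounded}
  \max\{\nm{u^j-p^i},\nm{\Pi(u^j-p^i)}\}\le d_i\qquad(j>i\ge0).
\end{gather}
Part \ref{b3} gives $\nm{u^j-p^i}^2\ge d_j^2+\nm{p^j-p^i}^2$. Therefore
\begin{equation}
  \label{eq:drift}
  \nm{\Pi(p^j-p^i)}^2\le\nm{p^j-p^i}^2\le d_i^2-d_j^2\qquad(j\ge i).
\end{equation}
By \eqref{eq:fejer}, $\sum_{i\ge1}\nm{z^i}^2\le d_0^2$. Since $\nm{\Pi_X\,\cdot}+\nm{\Pi_Y\,\cdot}$ is equivalent to the norm of $U$, the sequence $(u^i)$ is bounded and $(z^i)$ is square summable in that norm too.

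\subsection{An equipartition estimate}

Fix a time scale $\lambda>1$. Let $\beta:=1-1/\lambda$ and $\theta_k:=\beta^{k-1}/\lambda$ for $k\ge1$, so that $\sum_k\theta_k=1$ and $\sum_kk\theta_k=\lambda$. For a bounded sequence $(a^i)$ we define the forward average $\bar a^i:=\sum_{k\ge1}\theta_ka^{i+k}$. These averages occur only in the analysis. We measure the oscillation of the iterates on the scale $\lambda$ by $h^i:=u^i-\bar u^i$. It satisfies
\begin{equation}
  \label{eq:hrec}
  h^i=\sum_{k\ge1}\beta^{k-1}z^{i+k}=\lambda\bar z^i
  \qquad\text{and}\qquad h^{i}=z^{i+1}+\beta h^{i+1}\qquad(i\ge0).
\end{equation}
In particular, $(h^i)$ is square summable.

\begin{lemma}[Equipartition]
\label{lem:equi}
For both choices of $\Pi$,
\[
  (1+\beta)\sum_{i\ge1}\nm{\Pi'h^i}^2\le2\sum_{i\ge1}\nm{\Pi h^i}^2+4\lambda d_0^2 .
\]
\end{lemma}

\begin{proof}
Let $\ell_i:=\ell(u^i)-\ell(p^0)$ for $i\ge1$. Applying \eqref{eq:mixed} to $u^i$ and $p^0$ in both orders gives
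\begin{equation}
  \label{eq:ell}
  -\ip{z^i}{\Pi'(u^i-p^0)}\le\ell_i\le\ip{z^i}{\Pi(u^i-p^0)}.
\end{equation}
Hence $\ell_i\to0$. Fix a lag $k\ge1$. By \eqref{eq:mixed},
\[
  \ip{z^{i+k}}{\Pi'(u^i-u^{i+k})}-\ip{z^i}{\Pi(u^i-u^{i+k})}\le\ell_{i+k}-\ell_i .
\]
We sum over $i\ge1$. The right-hand sides telescope to $-\sum_{j=1}^k\ell_j$, which by \eqref{eq:ell} is at most $\sum_{j=1}^k\ip{z^j}{\Pi'(u^j-p^0)}$. Adding $\sum_{j=1}^k\ip{z^j}{\Pi'(u^0-u^j)}$ to both sides, we obtain
\[
  \sum_{j\ge1}\ip{z^j}{\Pi'(u^{\max\{j-k,0\}}-u^j)}-\sum_{i\ge1}\ip{z^i}{\Pi(u^i-u^{i+k})}
  \le\ip{u^0-u^k}{\Pi'e^0}.
\]
The first series is the sum of $\ip{z^j}{\Pi'z^i}$ over all pairs with $1\le i\le j\le i+k-1$. It therefore equals $\sum_{i\ge1}\ip{u^{i-1}-u^{i-1+k}}{\Pi'z^i}$. Since $(z^i)$ is square summable, these series converge absolutely, and their sums of absolute values are $O(k)$. We may thus multiply by $\theta_k$ and sum over $k$ to get
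\begin{equation}
  \label{eq:summed}
  \sum_{i\ge1}\bigl(\ip{h^{i-1}}{\Pi'z^i}-\ip{z^i}{\Pi h^i}\bigr)\le\ip{h^0}{\Pi'e^0}.
\end{equation}

Consider the indefinite quadratic form
\[
  Q(h):=\nm{\Pi'h}^2-\nm{\Pi h}^2=\nm{h}^2-2\ip{h}{\Pi h}.
\]
Inserting $h^{i-1}=z^i+\beta h^i$ and expanding, we see that
\begin{align*}
  2\ip{h^{i-1}}{\Pi'z^i}-2\ip{z^i}{\Pi h^i}
  &=Q(h^{i-1})-\beta^2Q(h^i)+\nm{z^i}^2-2(1-\beta)\ip{z^i}{\Pi h^i}\\
  &\ge Q(h^{i-1})-\beta^2Q(h^i)-(1-\beta)^2\nm{\Pi h^i}^2 .
\end{align*}
Consequently \eqref{eq:summed} yields
\begin{align*}
  (1-\beta^2)\sum_{i\ge1}Q(h^i)-(1-\beta)^2\sum_{i\ge1}\nm{\Pi h^i}^2
  &\le2\ip{h^0}{\Pi'e^0+\Pi h^0}-\nm{h^0}^2\\
  &\le\nm{\Pi'e^0+\Pi h^0}^2 .
\end{align*}
The left-hand side is $\lambda^{-1}\sum_{i\ge1}\bigl((1+\beta)\nm{\Pi'h^i}^2-2\nm{\Pi h^i}^2\bigr)$. On the right, $\Pi'e^0+\Pi h^0=e^0-\Pi(\bar u^0-p^0)$ has $M$-seminorm at most $2d_0$ by \eqref{eq:bounded}.
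\end{proof}

\subsection{Comparison with a long proximal step}

By Lemma \ref{lem:basic}\ref{b2}, we can pick steps $(v^i,\zeta^i)$ with $v^i+\lambda\zeta^i=u^i$. Thus $v^i$ results from $u^i$ by a single proximal step that is $\lambda$ times longer than those of \eqref{eq:pp}. We show that $\bar u^i$ is close to $v^i$, and that the off-diagonal blocks of $M$ contribute little to $\nm{h^i}^2$. The averaging identity in the proof is the one behind the transportation formula for enlargements of monotone operators \cite{burachik}.

\begin{lemma}
\label{lem:average}
We have
\[
  \sum_{i\ge1}\nm{\bar u^i-v^i}^2\le\frac\lambda2d_0^2
  \qquad\text{and}\qquad
  \sum_{i\ge1}\ip{\Pi_Xh^i}{\Pi_Yh^i}\le\frac{\lambda+1}{4}d_0^2 .
\]
\end{lemma}

\begin{proof}
Let
\[
  \delta_i:=\frac12\sum_{j,k\ge1}\theta_j\theta_k\ip{z^{i+j}-z^{i+k}}{u^{i+j}-u^{i+k}}\ge0 .
\]
For fixed $j,k$ and $a^i:=u^{i+j}-u^{i+k}$, the inner product equals $\ip{a^{i-1}-a^i}{a^i}$, which is at most $\frac12\nm{a^{i-1}}^2-\frac12\nm{a^i}^2$. Telescoping and using \eqref{eq:bounded}, we get
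\begin{equation}
  \label{eq:delta}
  \sum_{i\ge1}\delta_i\le\frac14\sum_{j,k\ge1}\theta_j\theta_k\nm{u^j-u^k}^2
  \le\frac12\sum_{k\ge1}\theta_k\nm{u^k-p^0}^2\le\frac12d_0^2 .
\end{equation}

Write $s^i:=(u^i,z^i)$. For any bounded quadratic form $q$ on $U\times U$ and any $s\in U\times U$,
\[
  q(s-\bar s^i)=\sum_{k\ge1}\theta_kq(s-s^{i+k})-\frac12\sum_{j,k\ge1}\theta_j\theta_kq(s^{i+j}-s^{i+k}).
\]
Hence, if $0\le q(v,\zeta)\le\ip{\zeta}{v}$ on differences of steps, then $q(s-\bar s^i)\ge-\delta_i$ for every step $s$.

First take $q(v,\zeta)=\ip{\zeta}{v}$ and $s=(v^i,\zeta^i)$. By \eqref{eq:hrec}, $\zeta^i-\bar z^i=-(v^i-\bar u^i)/\lambda$. Thus $\nm{\bar u^i-v^i}^2\le\lambda\delta_i$, and \eqref{eq:delta} gives the first claim.

The second claim is trivial in case (a). In case (b), Lemma \ref{lem:basic}\ref{b1} allows us to take $q(v,\zeta)=\ip{\zeta-\Pi_Xv}{\Pi_Yv}$ and $s=s^i$. Since $s^i-\bar s^i=(h^i,z^i-h^i/\lambda)$, we get
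\[
  (1+\lambda^{-1})\ip{\Pi_Xh^i}{\Pi_Yh^i}
  \le\ip{z^i}{\Pi_Yh^i}-\lambda^{-1}\nm{\Pi_Yh^i}^2+\delta_i
  \le\frac\lambda4\nm{z^i}^2+\delta_i .
\]
The right-hand sides sum to at most $(\lambda+2)d_0^2/4$. It remains to use $\lambda(\lambda+2)\le(\lambda+1)^2$.
\end{proof}

We can now bound the long steps in both variables by the error in one variable.

\begin{theorem}
\label{thm:long}
For every $\lambda\ge4$ and both choices of $\Pi$,
\begin{equation}
  \label{eq:long}
  \Bigl(\sum_{i\ge1}\nm{u^i-v^i}^2\Bigr)^{1/2}\le(1+\lambda^{-1})\sqrt{2E_\Pi}+3\sqrt\lambda\,d_0 .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $E_\Pi<\infty$. Let $c:=2/(1+\beta)$, and note that $1\le c\le1+4/(7\lambda)\le8/7$. We decompose
\[
  \Pi h^i=g^i+\Pi(p^i-\bar p^i),\qquad\text{where}\quad a^i:=\Pi e^i,\quad g^i:=a^i-\bar a^i .
\]
The sequences $(a^i)$, $(\bar a^i)$, and $(g^i)$ are square summable. From $\bar a^{i-1}=\bar a^i+(1-\beta)g^i$ we get
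\[
  \nm{\bar a^{i-1}}^2-\nm{\bar a^i}^2=(1-\beta)\bigl(2\ip{g^i}{a^i}-(1+\beta)\nm{g^i}^2\bigr).
\]
The left-hand sides sum over $i\ge1$ to $\nm{\bar a^0}^2\ge0$. By the Cauchy--Schwarz inequality, it follows that $\sum_{i\ge1}\nm{g^i}^2\le c^2E_\Pi$. By Jensen's inequality and \eqref{eq:drift},
\[
  \sum_{i\ge1}\nm{\Pi(p^i-\bar p^i)}^2\le\sum_{k\ge1}\theta_k\sum_{i\ge1}(d_i^2-d_{i+k}^2)\le\sum_{k\ge1}\theta_kkd_0^2=\lambda d_0^2 .
\]
Thus $B:=(\sum_{i\ge1}\nm{\Pi h^i}^2)^{1/2}\le c\sqrt{E_\Pi}+\sqrt\lambda\,d_0$.

Next we expand $\nm{h^i}^2=\nm{\Pi h^i}^2+\nm{\Pi'h^i}^2+2\ip{\Pi_Xh^i}{\Pi_Yh^i}$. Lemmas \ref{lem:equi} and \ref{lem:average}, together with $(\lambda+1)/2\le5\lambda/8$, give
\[
  \sum_{i\ge1}\nm{h^i}^2\le(1+c)B^2+(2c+\tfrac58)\lambda d_0^2 .
\]
By the bound on $B$ and the triangle inequality in $\R^2$,
\[
  \Bigl(\sum_{i\ge1}\nm{h^i}^2\Bigr)^{1/2}\le c\sqrt{(1+c)E_\Pi}+\sqrt{(3c+\tfrac{13}8)\lambda}\;d_0 .
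\]
Here $c^2(1+c)\le2(1+\frac4{7\lambda})^3\le2(1+\lambda^{-1})^2$ and $3c+\frac{13}8\le(\frac94)^2$. Since $u^i-v^i=h^i+(\bar u^i-v^i)$ and $\frac94+\frac1{\sqrt2}<3$, the first estimate of Lemma \ref{lem:average} completes the proof.
\end{proof}

\section{Rates from error bounds and partial submonotonicity}
\label{sec:rates}

An error bound turns the left-hand side of \eqref{eq:long} into the distance from $S$, while partial submonotonicity bounds the right-hand side. We now combine the two.

\subsection{The regularity conditions}

Let $\UU\subset U$ be a union of closed $\nm{\cdot}$-balls centred at points of $S$. Examples are a single ball, a set $\{u\mid\dist_M(u,S)\le R\}$, and $U$ itself. If $u^0\in\UU$, then all $u^i$ lie in $\UU$. By Lemma \ref{lem:basic}\ref{b2}, so do the points $v^i+\zeta^i$. For $\alpha_X,\alpha_Y\ge0$ we put $\Xi:=\diag(\alpha_XM_X,\alpha_YM_Y)$, so that
\[
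  \norm{u}_\Xi^2=\alpha_X\nm{\Pi_Xu}^2+\alpha_Y\nm{\Pi_Yu}^2 .
\]

\begin{definition}
The \emph{error bound} holds on $\UU$ with modulus $\kappa\ge0$ if every step $(u,z)$ with $u+z\in\UU$ satisfies
\begin{equation}
  \label{eq:eb}
  \tag{EB}
  \dist_M(u,S)\le\kappa\nm{z}.
\end{equation}
The method is \emph{$(\alpha_X,\alpha_Y)$-partially dissipative} on $\UU$ if every such step satisfies
\begin{equation}
  \label{eq:pd}
  \tag{PD}
  \norm{u-Pu}_\Xi^2\le\dist_M^2(u+z,S)-\dist_M^2(u,S).
\end{equation}
\end{definition}

For invertible $M$, \eqref{eq:eb} is metric subregularity with respect to the norms $\nm{\cdot}$ and $\norm{\cdot}_{M^{-1}}$. The condition \eqref{eq:pd} follows from each of the two partial notions of \cite{valkonen}. In the terminology of that paper, \eqref{eq:psm} below defines $(\Xi,2I,tM)$-partial strong submonotonicity, and \eqref{eq:psr} defines $(\Xi,W,tM)$-partial subregularity.

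\begin{proposition}
\label{prop:pd}
Let $(u,z)$ be a step and $t\ge0$. Then \eqref{eq:pd} holds for this step if
\begin{equation}
  \label{eq:psm}
  \inf_{u^*\in S}\bigl(2\iprod{w}{u-u^*}+\norm{u-u^*}_{tM-\Xi}^2\bigr)\ge\dist^2_{tM}(u,S)\qquad(w\in H(u)),
\end{equation}
or if, for some self-adjoint $W\ge0$ with $MWM\le M$,
\begin{equation}
  \label{eq:psr}
  \dist_W^2(0,H(u))+\dist^2_{tM-\Xi}(u,S)\ge\dist^2_{tM}(u,S).
\end{equation}
If \eqref{eq:psm} holds with $\alpha_X,\alpha_Y>0$, then \eqref{eq:eb} holds for this step with $\kappa=2/\alpha_X+2/\alpha_Y$.
\end{proposition}

\begin{proof}
Let $e:=u-Pu$. Taking $u^*=Pu$ and $w=Mz$ in \eqref{eq:psm} gives $\norm{e}_\Xi^2\le2\ip{z}{e}$. For all $u^*\in S$, Lemma \ref{lem:basic}\ref{b3} yields
\[
  \nm{u+z-u^*}^2\ge\nm{e}^2+2\ip{e}{z+Pu-u^*}\ge\nm{e}^2+2\ip{z}{e}.
\]
This proves \eqref{eq:pd}. Likewise \eqref{eq:psr} gives $\norm{e}_\Xi^2\le\norm{Mz}_W^2\le\nm{z}^2$, and \eqref{eq:pd} follows from \eqref{eq:fejer}. The last claim follows from
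\[
  \nm{e}^2\le(\nm{\Pi_Xe}+\nm{\Pi_Ye})^2\le(\alpha_X^{-1}+\alpha_Y^{-1})\norm{e}_\Xi^2\le2(\alpha_X^{-1}+\alpha_Y^{-1})\nm{z}\nm{e}.\qedhere
\]
\end{proof}

\subsection{Linear convergence}

For $\alpha>0$ and $\kappa\ge0$, define
\[
  \Lambda(\alpha,\kappa):=\min_{0<\eps\le1}(1+\eps)^2\Bigl(\sqrt{2/\alpha}+3\sqrt{(\kappa+4)/\eps}\Bigr)^2 .
\]
The choice $\eps=1$ and the Cauchy--Schwarz inequality give
\begin{equation}
  \label{eq:lambda1}
  \Lambda(\alpha,\kappa)\le44(\alpha^{-1}+\kappa+4).
\end{equation}
If $\eps:=(\alpha(\kappa+4))^{1/3}\le1$, this choice of $\eps$ gives
\begin{equation}
  \label{eq:lambda2}
  \Lambda(\alpha,\kappa)\le\frac2\alpha(1+\eps)^2\bigl(1+\tfrac3{\sqrt2}\eps\bigr)^2 .
\end{equation}

\begin{theorem}
\label{thm:main}
Let Assumption \ref{ass} hold. Suppose that \eqref{eq:eb} and \eqref{eq:pd} hold on $\UU$ with $\alpha:=\alpha_X+\alpha_Y>0$, and let $\Lambda:=\Lambda(\alpha,\kappa)$. Then for every $u^0\in\UU$ the iterates of \eqref{eq:pp} satisfy
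\begin{equation}
  \label{eq:rate}
  \dist_M^2(u^N,S)\le3(1+1/\Lambda)^{-N}\dist_M^2(u^0,S)\qquad(N\ge0).
\end{equation}
They converge in norm to some $u^\infty\in S$, and $\nm{\Pi(u^{N+1}-u^\infty)}\le2\dist_M(u^N,S)$ for both choices of $\Pi$.
\end{theorem}

\begin{proof}
Let $0<\eps\le1$ and $\lambda:=(\kappa+4)/\eps$. Applying \eqref{eq:eb} to the step $(v^i,\zeta^i)$ gives
\[
  d_i\le\nm{u^i-v^i}+\kappa\nm{\zeta^i}=(1+\kappa/\lambda)\nm{u^i-v^i}.
\]
Since $(1+\kappa/\lambda)(1+1/\lambda)\le1+(\kappa+2)/\lambda\le1+\eps$, Theorem \ref{thm:long} implies
\begin{equation}
  \label{eq:transfer}
  \Bigl(\sum_{i\ge1}d_i^2\Bigr)^{1/2}\le(1+\eps)\Bigl(\sqrt{2E_\Pi}+3\sqrt{(\kappa+4)/\eps}\;d_0\Bigr).
\end{equation}
So far we have not used \eqref{eq:pd}. Summing it along the iterates gives $\sum_{i\ge1}\norm{e^i}_\Xi^2\le d_0^2$. Hence $E_\Pi\le d_0^2/\alpha$ for at least one choice of $\Pi$, and \eqref{eq:transfer} yields $\sum_{i\ge1}d_i^2\le\Lambda d_0^2$.

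We pass from summability to geometric decay in the manner of Datko \cite{datko}. Let $R_n:=\sum_{i\ge n}d_i^2$. Applying the last estimate with $u^n$ as the initial point gives $R_{n+1}\le\Lambda(R_n-R_{n+1})$. Thus $R_n\le(1+1/\Lambda)^{-n}(1+\Lambda)d_0^2$. Let $m:=\lceil\Lambda\rceil$. For $N\ge m$, the monotonicity of $(d_i)$ gives $(m+1)d_N^2\le R_{N-m}$, so that
\[
  d_N^2\le(1+1/\Lambda)^{m-N}d_0^2 .
\]
This is also true for $N<m$. Since $\Lambda\ge36$, we have $(1+1/\Lambda)^m\le\exp(37/36)<3$, which proves \eqref{eq:rate}.

By \eqref{eq:drift}, $(p^N)$ converges in norm to some $u^\infty$, and $\nm{\Pi(p^N-u^\infty)}\le d_N$. By Lemma \ref{lem:basic}, $\nm{\Pi(p^N-Pu^\infty)}\le\nm{p^N-Pu^\infty}\le\nm{p^N-u^\infty}\to0$. Hence $u^\infty=Pu^\infty\in S$. The last claim now follows from \eqref{eq:bounded}.
\end{proof}

The same argument determines the speed of the method on each individual problem, up to an absolute constant. Let $\kappa_*\in[0,\infty]$ be the least modulus in \eqref{eq:eb}. Let $T$ and $T_\Pi$ be the least constants in $[0,\infty]$ such that
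\[
  \sum_{i\ge1}d_i^2\le Td_0^2\qquad\text{and}\qquad E_\Pi\le T_\Pi d_0^2\qquad\text{for all }u^0\in\UU .
\]
They measure the convergence time of the whole iterate and of one of its two parts.

\begin{corollary}
\label{cor:twosided}
Under Assumption \ref{ass} alone, for both choices of $\Pi$,
\[
  \tfrac19(\kappa_*+T_\Pi+4)\le1+T\le45(\kappa_*+T_\Pi+4).
\]
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:transfer} with $\eps=1$. For the lower bound, Lemma \ref{lem:basic}\ref{b1} gives $\nm{\Pi e^i}\le d_i+\nm{z^i}$, so $T_\Pi\le2(T+1)$. It remains to show that $\kappa_*\le3(T+1)$, which we do by the usual necessity argument (compare \cite{jiang}). Let $(u,z)$ be a step with $u^0:=u+z\in\UU$. If $\nm{z}=0$, then $u\in S$. Otherwise put $t:=d_0/\nm{z}\ge1$. By \eqref{eq:fejer}, $d_i\ge d_0-i\nm{z}$, whence
\[
  1+T\ge\sum_{i\ge0}\max\{1-i/t,0\}^2\ge t/3 .
\]
Therefore $\dist_M(u,S)\le d_0\le3(T+1)\nm{z}$.
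\end{proof}

In particular, if $\alpha\ge1/(1+\kappa_*)$, then $1+T$ is of the order $1+\kappa_*$ on every problem, not only in the worst case.

\subsection{H\"older error bounds}

Suppose that \eqref{eq:eb} is weakened to $\dist_M(u,S)\le\kappa\nm{z}^\vartheta$ with $0<\vartheta<1$. The classical argument based on \eqref{eq:fejer} gives $d_N=O(N^{-\vartheta/(2-2\vartheta)})$; compare \cite{limord}. Damping in one variable doubles the exponent.

\begin{corollary}
Suppose that this H\"older error bound and \eqref{eq:pd} hold on $\UU$ with $\alpha=\alpha_X+\alpha_Y>0$. Then $d_N=O(N^{-\vartheta/(1-\vartheta)})$ for every $u^0\in\UU$.
\end{corollary}

\begin{proof}
Let $d_n\le\delta$ with $\delta>0$, and take $\lambda:=\max\{4,(4\kappa)^{1/\vartheta}\delta^{1-1/\vartheta}\}$. Theorem \ref{thm:long}, started from $u^n$, and \eqref{eq:pd} give $\sum_{i>n}\nm{u^i-v^i}^2\le13(\alpha^{-1}+\lambda)\delta^2$. Among the next $\lceil208(\alpha^{-1}+\lambda)\rceil$ indices there is therefore one with $\nm{u^i-v^i}\le\delta/4$. For this index, $d_i\le\delta/4+\kappa(\delta/\lambda)^\vartheta\le\delta/2$. Adding these counts over $\delta=d_0,d_0/2,\dots$, we see that $d_N\le2^{-j}d_0$ after $O(2^{j(1-\vartheta)/\vartheta})$ iterations.
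\end{proof}

\section{Sharpness of the estimates}
\label{sec:sharp}

We test Theorem \ref{thm:main} on the PDPS with $X=Y=\R$, $\UU=\R^2$, and
\begin{equation}
  \label{eq:scalar}
  L(x,y)=\frac g2x^2+axy-\frac r2y^2,\qquad
  H=\begin{pmatrix}g&a\\-a&r\end{pmatrix},\qquad
  M=\begin{pmatrix}1&-a\\-a&1\end{pmatrix},
\end{equation}
where $g,r\ge0$, $0\le a<1$, and $H$ is invertible. Then $S=\{0\}$, and \eqref{eq:psm} holds with $t=0$ whenever $\alpha_X\le2g$ and $\alpha_Y\le2r$. If $a>\max\{g,r\}$, then $\norm{Hu}\ge(a-\max\{g,r\})\norm{u}$ and $M\le2I$ show that \eqref{eq:eb} holds with
\begin{equation}
  \label{eq:scalar-kappa}
  \kappa=2/(a-\max\{g,r\}).
\end{equation}
The squared spectral radius of the iteration matrix $(M+H)^{-1}M$ is at least its determinant. Any time constant $\Lambda'$ that is valid for all initial points therefore satisfies
\begin{equation}
  \label{eq:scalar-rate}
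  1+1/\Lambda'\le(1+g)(1+r)/(1-a^2).
\end{equation}

\begin{proposition}
\label{prop:sharp}
\begin{enumerate}[label=(\roman*)]
  \item For all $\alpha>0$ and $\kappa\ge8$, some problem \eqref{eq:scalar} satisfies \eqref{eq:eb} with modulus $\kappa$ and \eqref{eq:psm} with $(\alpha_X,\alpha_Y)=(\alpha,0)$, and has $\Lambda'\ge\frac1{110}\min\{\kappa^2,\kappa+\alpha^{-1}\}$.
  \item For every ratio $\alpha_X:\alpha_Y$ there is a family of problems \eqref{eq:scalar} satisfying \eqref{eq:eb} and \eqref{eq:psm} along which $\alpha(\kappa+4)\to0$ and $\Lambda'\ge(2-o(1))/\alpha$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $\alpha\le4/\kappa$, take $a=4/\kappa\le1/2$, $g=\alpha/2\le a/2$, and $r=0$. The error bound follows from \eqref{eq:scalar-kappa}. By \eqref{eq:scalar-rate},
\[
  1/\Lambda'\le\tfrac43(\alpha/2+16/\kappa^2)\le22\max\{\alpha,\kappa^{-2}\}.
\]
The claim follows because $\kappa+\alpha^{-1}\le5/\alpha$. If $\alpha>4/\kappa$, take $a=0$, $g=\alpha/2$, and $r=1/\kappa$. Then \eqref{eq:eb} holds and $y^N=(1+1/\kappa)^{-N}y^0$. Hence $\Lambda'\ge\kappa/3$, while $\kappa+\alpha^{-1}\le5\kappa/4$.

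(ii) Take $g$ and $r$ in the given ratio with $g+r=a^{3/2}$, and let $a\to0$. Then $\alpha=2a^{3/2}$, and \eqref{eq:scalar-kappa} gives $\kappa=(2+o(1))/a$. By \eqref{eq:scalar-rate}, $1/\Lambda'\le(1+o(1))a^{3/2}$.
\end{proof}

The next example explains why our proof has to consider many iterations at once.

\begin{example}[No corresponding one-step contraction]
Let $g=a/2>0$ and $r=0$ in \eqref{eq:scalar}. Theorem \ref{thm:main} applies with $\kappa=4/a$ and $\alpha=a$, and gives $\Lambda=O(\kappa)$. Nevertheless, $d_1^2=(1-16/\kappa^2)d_0^2>0$ for some $u^0$.
\end{example}

\begin{demonstration}
Take $u^1=(0,1)$, $z=M^{-1}Hu^1$, and $u^0=u^1+z$. Then $\ip{z}{u^1}=0$ and $\nm{z}^2=a^2/(1-a^2)$. Hence $d_1^2=1$ and $d_0^2=1/(1-a^2)$.
\end{demonstration}

The saddle structure is also needed. A different separation between saddle point problems and monotone problems is given in \cite{shugart}.

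\begin{example}[Monotonicity is not enough]
On $\R\times\R^2$, let $M=I$ and $H(x,y_1,y_2)=(x,y_2/\kappa,-y_1/\kappa)$ with $\kappa\ge1$. This map is maximal monotone, and satisfies \eqref{eq:eb} as well as \eqref{eq:psm} with $(\alpha_X,\alpha_Y)=(2,0)$. The best time constant of \eqref{eq:pp} is $\kappa^2$.
\end{example}

\begin{demonstration}
We have $\iprod{Hu}{u}=x^2$ and $\kappa\norm{Hu}\ge\norm{u}$. The iterates satisfy $x^N=2^{-N}x^0$ and $\norm{y^N}^2=(1+\kappa^{-2})^{-N}\norm{y^0}^2$.
\end{demonstration}

\section{Primal-dual methods}
\label{sec:pd}

We return to the problem \eqref{eq:saddle}. We first specialise Theorem \ref{thm:main}, then estimate $\kappa$ through the growth of the dual objective, and end with three applications. In the whole section, $S\ne\emptyset$ and the step lengths $\tau,\sigma>0$ satisfy $\tau\sigma\norm{K}^2\le1$.

\subsection{The primal-dual proximal splitting}

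Let
\[
  M:=\begin{pmatrix}\tau^{-1}I&-K^*\\-K&\sigma^{-1}I\end{pmatrix}
  \qquad\text{and}\qquad V:=\diag(\tau^{-1}I,\sigma^{-1}I).
\]
Then \eqref{eq:pp} is \eqref{eq:pdps}, and $0\le M\le2V$. The map
\[
  (M+H)(x,y)=(\tau^{-1}x+\partial G(x),\ \sigma^{-1}y+\partial F^*(y)-2Kx)
\]
is surjective, as one sees by solving first for $x$ and then for $y$. Thus Assumption \ref{ass}(b) holds.

\begin{theorem}
\label{thm:pdps}
Let $\hat u\in S$, and let $\gamma,\rho\ge0$ with $\gamma+\rho>0$. Suppose that the following hold whenever $\norm{u-\hat u}_V\le\sqrt2\nm{u^0-\hat u}$:
\begin{enumerate}[label=(\roman*),nosep]
  \item\label{p1} the partial strong submonotonicity \eqref{eq:psm} with $\Xi=\diag(\gamma I,\rho I)$ and some $t\ge0$;
  \item\label{p2} the subregularity estimate $2\dist_V(u,S)\le\kappa\norm{w}_{V^{-1}}$ for all $w\in H(u)$.
\end{enumerate}
Then the iterates of \eqref{eq:pdps} converge to a saddle point $(x^\infty,y^\infty)$, and
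\begin{equation}
  \label{eq:pdps-rate}
  \frac{\norm{x^{N+1}-x^\infty}^2}{\tau}+\frac{\norm{y^{N+1}-y^\infty}^2}{\sigma}
  \le24(1+1/\Lambda)^{-N}\dist_M^2(u^0,S)\qquad(N\ge0)
\end{equation}
with $\Lambda=\Lambda(\gamma\tau+\rho\sigma,\kappa)$. This $\Lambda$ satisfies \eqref{eq:new1} and \eqref{eq:new2}. If $\gamma,\rho>0$, the conclusion holds without \ref{p2} for $\kappa=2/(\gamma\tau)+2/(\rho\sigma)$.
\end{theorem}

\begin{proof}
Let $\UU$ be the $\nm{\cdot}$-ball around $\hat u$ of radius $\nm{u^0-\hat u}$, and let $(u,z)$ be a step with $u+z\in\UU$. Since $\norm{\cdot}_V^2=\nm{\Pi_X\,\cdot}^2+\nm{\Pi_Y\,\cdot}^2$, Lemma \ref{lem:basic}\ref{b1} shows that \ref{p1} and \ref{p2} apply at $u$. Proposition \ref{prop:pd} gives \eqref{eq:pd} with $\alpha_X=\gamma\tau$ and $\alpha_Y=\rho\sigma$. From $M\le2V$ we get $\dist_M(u,S)\le\sqrt2\dist_V(u,S)$ and $\norm{Mz}_{V^{-1}}\le\sqrt2\nm{z}$. Hence \ref{p2} implies \eqref{eq:eb}. If $\gamma,\rho>0$, we may instead take \eqref{eq:eb} from Proposition \ref{prop:pd}. Theorem \ref{thm:main}, \eqref{eq:lambda1}, and \eqref{eq:lambda2} give the claims.
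\end{proof}

\begin{remark}[Comparison with \cite{valkonen}]
Condition \ref{p1} holds with $t=0$ under the marginalised conditions of \cite[Section 6.1]{valkonen}, which ask for all $(x^*,y^*)\in S$ that
\[
  \iprod{\partial G(x)+K^*y^*}{x-x^*}\ge\frac\gamma2\norm{x-x^*}^2,\qquad
  \iprod{\partial F^*(y)-Kx^*}{y-y^*}\ge\frac\rho2\norm{y-y^*}^2 .
\]
For $\gamma,\rho>0$, Theorem \ref{thm:pdps} thus recovers $\Lambda=O(1+1/\min\{\gamma\tau,\rho\sigma\})$ without a further hypothesis, although with a larger absolute constant than \eqref{eq:known1}. The gain comes from the fact that $\kappa$ also takes the coupling $K$ into account. It can stay bounded as $\rho\to0$.
\end{remark}

\subsection{Quadratic growth of the dual objective}

Recall that $S=X^*\times Y^*$, where $X^*$ is the set of minimisers of $G+F\circ K$, and $Y^*$ is the set of minimisers of
\[
  \Phi(y):=G^*(-K^*y)+F^*(y).
\]
We consider the condition
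\begin{equation}
  \label{eq:ggrowth}
  G(x)\ge G(x^*)-\iprod{K^*y^*}{x-x^*}+\frac\gamma2\norm{x-x^*}^2\qquad(x\in X,\ (x^*,y^*)\in S).
\end{equation}
It holds if $G$ is $\gamma$-strongly convex, but only involves the subgradients at the solution.

\begin{corollary}
\label{cor:growth}
Let $\gamma,\mu>0$. Suppose that \eqref{eq:ggrowth} holds, and that
\begin{equation}
  \label{eq:dualgrowth}
  \Phi(y)\ge\min\Phi+\frac\mu2\dist^2(y,Y^*)\qquad\text{whenever}\quad\dist(y,Y^*)\le\sqrt\sigma\dist_M(u^0,S).
\end{equation}
Then \eqref{eq:pdps-rate} holds with
\[
  \Lambda=176\Bigl(1+\frac1{\gamma\tau}+\frac1{\mu\sigma}\Bigr).
\]
For $K\ne0$, $\tau=\sqrt{\mu/\gamma}/\norm{K}$, and $\sigma=\sqrt{\gamma/\mu}/\norm{K}$, this is $\Lambda=176(1+2\norm{K}/\sqrt{\gamma\mu})$.

The same holds with the roles of the variables exchanged, that is, with $(F^*,\,G+F\circ K,\,\sigma,\,\tau)$ in place of $(G,\,\Phi,\,\tau,\,\sigma)$, and with the subgradient $Kx^*$ in place of $-K^*y^*$.
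\end{corollary}

\begin{proof}
By \eqref{eq:ggrowth}, $X^*=\{x^*\}$ is a singleton. Let $\UU:=\{u\mid\dist_M(u,S)\le d_0\}$. Take a step $(u,z)$ with $u+z\in\UU$, and write $(w_x,w_y):=Mz$. By \eqref{eq:ggrowth} and the convexity of $G$ and $F^*$, we have $\ip{z}{u-u^*}\ge\frac\gamma2\norm{x-x^*}^2$ for all $u^*\in S$. As in Proposition \ref{prop:pd}, this gives \eqref{eq:pd} with $(\alpha_X,\alpha_Y)=(\gamma\tau,0)$.

To prove \eqref{eq:eb}, let $y^*$ be the projection of $y$ onto $Y^*$, and put $(\xi,\eta):=(x-x^*,y-y^*)$. Comparing $(u,z)$ with $(P(u+z),0)$ in Lemma \ref{lem:basic}\ref{b1} shows that $\norm\eta\le\sqrt\sigma\,d_0$. Define
\begin{align*}
  g(\xi')&:=G(x^*+\xi')-G(x^*)+\iprod{K^*y^*}{\xi'},\\
  f(\eta')&:=F^*(y^*+\eta')-F^*(y^*)-\iprod{Kx^*}{\eta'}.
\end{align*}
Then $g\ge\frac\gamma2\norm\cdot^2$, hence $g^*\le\frac1{2\gamma}\norm\cdot^2$. Moreover,
\[
  \Phi(y^*+\eta')-\min\Phi=g^*(-K^*\eta')+f(\eta'),\qquad
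  w_x-K^*\eta\in\partial g(\xi),\qquad w_y+K\xi\in\partial f(\eta).
\]
The point $y^*+\eta/2$ has distance $\norm\eta/2$ from $Y^*$. By \eqref{eq:dualgrowth}, convexity, and the Fenchel--Young equality,
\begin{align*}
  \frac\mu4\norm\eta^2&\le2g^*(-K^*\eta/2)+2f(\eta/2)\le g^*(w_x-K^*\eta)+g^*(-w_x)+f(\eta)\\
  &\le\iprod{w_x-K^*\eta}{\xi}-\frac\gamma2\norm\xi^2+\frac{\norm{w_x}^2}{2\gamma}+\iprod{w_y+K\xi}{\eta}.
\end{align*}
The terms containing $K$ cancel. Let $D:=\nm{(\xi,\eta)}$. Then $\iprod{w_x}{\xi}+\iprod{w_y}{\eta}\le D\nm{z}$. Also $\tau\norm{w_x}^2\le\nm{z}^2$, because $\norm{w_x}^2=\ip{z}{(w_x,0)}\le\nm{z}\norm{w_x}/\sqrt\tau$. With $c_1:=2/(\gamma\tau)+4/(\mu\sigma)$ and $c_2:=1/(2\gamma\tau)$, we conclude that
\[
  D^2\le\Bigl(\frac{\norm\xi}{\sqrt\tau}+\frac{\norm\eta}{\sqrt\sigma}\Bigr)^2
  \le c_1\Bigl(\frac\gamma2\norm\xi^2+\frac\mu4\norm\eta^2\Bigr)
  \le c_1D\nm{z}+c_1c_2\nm{z}^2 .
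\]
This implies $D\le(c_1+c_2)\nm{z}$. Thus \eqref{eq:eb} holds with $\kappa=5/(2\gamma\tau)+4/(\mu\sigma)$, and Theorem \ref{thm:main} and \eqref{eq:lambda1} give the claim. Lemma \ref{lem:basic} and Theorem \ref{thm:main} hold for both choices of $\Pi$, so the exchanged statement has the same proof, with $-K^*$ in place of $K$.
\end{proof}

\begin{remark}[Optimality]
If $F^*$ is $\mu$-strongly convex, then so is $\Phi$. The hypotheses of Corollary \ref{cor:growth} therefore include all $\gamma$-strongly convex and $\mu$-strongly concave problems \eqref{eq:saddle}. Already on that class, the methods considered in \cite{zhang}, which combine proximal maps and multiplications by $K$ and $K^*$ linearly, need of the order of $\norm{K}(\gamma\mu)^{-1/2}\log(1/\eps)$ iterations when $\norm{K}^2\ge\gamma\mu$.
\end{remark}

\subsection{Application examples}

In these examples the spaces are Euclidean and $K\ne0$. Linear convergence as such is known for the first two, since they are piecewise linear-quadratic \cite{latafat}. The point here is the size of $\Lambda$.

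\begin{example}[Lasso]
Let $\omega>0$ and $b$ be arbitrary, and consider
\[
  \min_x~\frac12\norm{Kx-b}^2+\omega\norm{x}_1 .
\]
The objective grows quadratically with some factor $\mu>0$ near its set of minimisers. From any initial point, the PDPS converges with time constant $176(1+1/\sigma+1/(\mu\tau))$. For $\tau=1/(\sqrt\mu\norm{K})$ and $\sigma=\sqrt\mu/\norm{K}$, this is $176(1+2\norm{K}/\sqrt\mu)$. The solutions need not be zero, unique, or strictly complementary.
\end{example}

\begin{demonstration}
Here $G=\omega\norm\cdot_1$, and $F^*(y)=\frac12\norm y^2+\iprod by$ is $1$-strongly convex. The set $X^*$ is compact, and the objective has quadratic growth on every bounded set \cite{bolte}. The exchanged form of Corollary \ref{cor:growth} thus applies with some growth factor, so $d_n\to0$. For large $n$, it applies from the initial point $u^n$ with the factor $\mu$.
\end{demonstration}

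\begin{example}[Total variation denoising]
Let $K$ be the edge-vertex incidence matrix of an oriented graph with $n$ vertices, and consider
\[
  \min_x~\frac12\norm{x-b}^2+\omega\norm{Kx}_1 .
\]
Take $\tau=2/(n\norm K)$ and $\sigma=n/(2\norm K)$. Then \eqref{eq:pdps-rate} holds with $\Lambda=176(1+n\norm K)$ for all data $b$, all $\omega>0$, and all initial points. Flat regions in the solution are allowed. With the same bound on $\kappa$, \eqref{eq:known2} would be of the order $n^2\norm K^2$.
\end{example}

\begin{demonstration}
We have $\gamma=1$, and $F^*$ is the indicator function of the box $B:=\{y\mid\norm y_\infty\le\omega\}$. We show that \eqref{eq:dualgrowth} holds globally with $\mu=4/n^2$. Bounds of this type are known from submodular minimisation \cite{nishihara,ene}; we include the short proof.

Fix $y^*\in Y^*$ and $y\in B$. Up to a constant, $\Phi=\frac12\norm{K^*\cdot-b}^2$ on $B$. Hence $\Phi(y)-\Phi(y^*)\ge\frac12\norm{K^*(y-y^*)}^2$. By flow decomposition, $y-y^*=c+\sum_jt_j\chi_j$, where $K^*c=0$, each $\chi_j$ is the signed indicator of a simple path, $t_j\ge0$, and $\sum_jt_j=\frac12\norm{K^*(y-y^*)}_1$. On each edge, all the summands agree in sign with $y-y^*$ or vanish. Thus $y^*+c$ lies coordinatewise between $y^*$ and $y$, so it belongs to $B$ and hence to $Y^*$. It follows that
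\[
  \dist(y,Y^*)\le\sqrt{n-1}\sum_jt_j\le\frac n2\norm{K^*(y-y^*)}.
\]
Corollary \ref{cor:growth} now gives the claim.
\end{demonstration}

In the last example, $G$ and $F^*$ are both indicator functions. Neither is strongly convex, so it matters that \eqref{eq:ggrowth} only involves the solution.

\begin{example}[Denoising with a noise level constraint]
Let $\delta>0$, and suppose that the problem
\[
  \min_x~\norm{Kx}_1\quad\text{subject to}\quad\norm{x-b}\le\delta
\]
has optimal value $m>0$. Then its solution $x^*$ is unique. Corollary \ref{cor:growth} applies from every initial point, with $\gamma=m/\iprod{b-x^*}{x^*}$ and some $\mu>0$ independent of $u^0$, $\tau$, and $\sigma$.
\end{example}

\begin{demonstration}
Let $G$ be the indicator function of the ball, and $F^*$ that of the unit box $B$. Saddle points exist by compactness. For $(x^*,y^*)\in S$ we have $\iprod{K^*y^*}{x^*}=m$, so $K^*y^*\ne0$. Hence $x^*$ is the unique minimiser of $\iprod{K^*y^*}{\cdot}$ on the ball, $\norm{x^*-b}=\delta$, and $K^*y^*=\gamma(b-x^*)$ with $\gamma>0$ as stated. For $x$ in the ball, $\norm{x-x^*}^2\le2\iprod{b-x^*}{x-x^*}$. This is \eqref{eq:ggrowth}; compare the treatment of the ball in \cite[Section 3.4]{valkonen}.

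Let $\nu:=(b-x^*)/\delta$. For $y\in B$,
\[
  \Phi(y)-\min\Phi=\delta\bigl(\norm{K^*y}-\iprod{\nu}{K^*y}\bigr)+\bigl(m-\iprod{Kx^*}{y}\bigr).
\]
Both terms are nonnegative, so $Y^*=\{y\in B\mid K^*y\in\R_+\nu,\ \iprod{Kx^*}{y}=m\}$. By Hoffman's bound \cite{hoffman}, there is $C>0$ such that
\[
  \dist(y,Y^*)\le C\bigl(\dist(K^*y,\R_+\nu)+m-\iprod{Kx^*}{y}\bigr)\qquad(y\in B).
\]
Since $\dist^2(v,\R_+\nu)\le2\norm v(\norm v-\iprod\nu v)$ and $B$ is bounded, \eqref{eq:dualgrowth} holds globally for some $\mu>0$.
\end{demonstration}

\section{Conclusions}

On convex-concave problems, a preconditioned proximal point method shares its oscillation between the two variables. As a result, partial strong submonotonicity is needed in only one of them, and the modulus of subregularity then enters the iteration count linearly. The worst-case time constant is of the order $\min\{\kappa^2,\kappa+1/(\gamma\tau+\rho\sigma)\}$ for $\kappa\ge8$. We do not know the best constant in front of $\kappa$. It also remains open whether Lemma \ref{lem:equi} has a counterpart for forward steps, for varying preconditioners, or for damping that acts on a proper subspace of each variable.

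\end{document}
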